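# An Eigenvalue Gap with Small Leverages Certifies a Signal Subspace for Any I.I.D. Sample

Claude

*Autonomous unpublished manuscript*

***Abstract*—Spectral estimators of the signal dimension are usually justified inside a model for the data. We give a justification that needs only independent, identically distributed observations. Fix $k$ and $\varepsilon$. For every distribution and sample size there is a non-random $k$-dimensional subspace $V$ such that the following holds with probability at least $1-\varepsilon$. If the sample eigenvalues satisfy $\hat\lambda_k>(1+\varepsilon)\hat\lambda_{k+1}>0$, and every observation has leverage at most $\delta(k,\varepsilon)$ on the first $k$ principal components, then the $j$-th principal direction, $j\le k$, makes an angle with $V$ whose squared sine is at most $(1+\varepsilon)\hat\lambda_{k+1}/\hat\lambda_j$. No moment or dimension condition is required, and the bound is sharp. We then treat the eigenrange method, for dimension-to-sample ratio tending to $c\in(0,\infty)\setminus\{1\}$ and uniformly integrable squared marginals. When it stops at a fixed rank with bounded, separated outliers of small leverage, that rank is the number of supercritical population eigenvalues, and the Baik–Silverstein formula holds.**

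## I. Introduction

Principal component analysis usually starts with a look at the ordered sample eigenvalues. If the first $k$ stand clear of the others, the data are said to contain a signal of dimension $k$. This is Cattell's scree test [11]. The eigengap method [17] and the threshold and eigenrange methods of Kharouf, Rebafka and Sokolovska [14] turn it into consistent estimators, and the calibration of such rules is still being refined [12].

The authors of [14] aim at applications in which little is known about the distribution of the data. Their guarantee is nevertheless proved in a linear model with independent coordinates. A basic question therefore remains: does a gap in the spectrum mean anything when there is no model? The leading components might be a sampling artefact, nearly orthogonal to every fixed direction.

Existing theory goes from a model to the spectrum. Outlying eigenvalues and their eigenvectors are understood for independent coordinates [5], [18] and under rotational invariance [8]. The most general results we know of [6], [10] allow dependence, but require certain population parameters to be small in terms of the logarithm of the dimension. Perturbation bounds such as [22] need little structure, but they need a population gap larger than the sampling error. This excludes weak gaps in high dimension.

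We go from the observed spectrum to the model. *For any distribution, in any dimension, a gap after a fixed number of components reflects a non-random subspace of that dimension, provided that all leverages on these components are small* (Theorem 1). The gap may be any fixed factor larger than one. The retained eigenvalues may coincide or have different orders of magnitude. Both hypotheses are visible in the sample, and so is the resulting bound on the angle. We know of no earlier result of this kind.

The eigenrange statistic also uses the bottom of the spectrum, and this yields more. *Under a uniform integrability condition, passing the eigenrange test with bounded, separated outliers of small leverage forces the population to be spiked* (Theorem 2, in the proportional regime). Here the whiteness of the noise is a conclusion, and independence of the coordinates is never used.

Section II proves the distribution-free result. Section III applies it to the eigenrange method. Section IV states the limitations.

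## II. The signal space behind a gap

The proof rests on one idea. For $t$ in the gap, the resolvent $(t-\hat R)^{-1}$ of the sample covariance matrix has $k$ negative eigenvalues. We show that they survive when the resolvent, suitably regularised, is averaged over the sample. The negative eigenspace of the average is not random, and it gives the subspace we want.

### A. Setting

Let $y_1,\dots,y_n$ be i.i.d. with an arbitrary law $P$ on $\mathbb R^p$. Put $X=n^{-1/2}(y_1,\dots,y_n)$ and $\hat R=XX^\top$. Centring is treated in Corollary 1. The eigenvalues of $\hat R$ are $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$, with unit eigenvectors $\hat u_j$, and
$$\hat R_k=\sum_{j\le k}\hat\lambda_j\hat u_j\hat u_j^\top .$$
Scalars stand for multiples of the identity, $\|\cdot\|$ is the operator norm, and $\lambda_j(\cdot)$ is the $j$-th largest eigenvalue. For a subspace $V$, the orthogonal projection onto $V^\perp$ is denoted by $\Pi$.

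When $\hat\lambda_k>\hat\lambda_{k+1}$, the *leverage* of observation $i$ is
$$h_i=\sum_{j\le k}\frac{(\hat u_j^\top y_i)^2}{n\hat\lambda_j}. \tag{1}$$
It is the squared norm of row $i$ of the $n\times k$ matrix $W$ of leading right singular vectors of $X$, so $\sum_ih_i=k$. For an index set $I$, let $h(I)=\sum_{i\in I}h_i$ and $\hat R^{(I)}=n^{-1}\sum_{i\notin I}y_iy_i^\top$.

A vector $f$ in the range of $W$ satisfies $f_i^2\le h_i|f|^2$. Taking $f=X^\top v$ with $v\in\operatorname{span}(\hat u_1,\dots,\hat u_k)$ gives
$$\lambda_k(\hat R^{(I)})\ge(1-h(I))\hat\lambda_k. \tag{2}$$
For general $v$, the component of $X^\top v$ orthogonal to the range of $W$ has squared norm at most $\hat\lambda_{k+1}|v|^2$. Hence $\hat R-\hat R^{(I)}\preceq2h(I)\hat R+2\hat\lambda_{k+1}$, and so
$$t+\hat R\preceq5\,(t+\hat R^{(I)})\qquad\text{if }h(I)\le\tfrac14\text{ and }\hat\lambda_{k+1}\le t. \tag{3}$$

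The lemmas below concern sequences of problems $(n,p,P)$ with $n\to\infty$, $k$ fixed and a parameter $\delta\to0$. The sequence index is suppressed. We use three terms.

- An event is *non-negligible* if the lower limit of its probability is positive.
- A property holds *on most of* $\mathcal B$ if the part of $\mathcal B$ where it fails has probability tending to zero.
- An event is *flat* if $\hat\lambda_k>\hat\lambda_{k+1}$ and $\max_ih_i\le\delta$ on it. A nonempty flat event forces $1/n\le\delta$.

### B. Reduction to regular observations

**Lemma 1.** *Let $\mathcal B$ be flat and non-negligible.*

*(a) If $\mathcal G$ is non-negligible, then on most of $\mathcal B$ the sample agrees with some sample in $\mathcal G$ outside an index set $I$ with $h(I)+|I|/n=O(\delta^{1/4})$.*

*(b) For fixed $L$ there is a non-random partition of the indices into blocks $J_1,\dots,J_L$ of size at most $2n/L$ such that $\max_lh(J_l)\le2k/L$ on most of $\mathcal B$.*

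*(c) Suppose that $\hat\lambda_{k+1}\le t$ on $\mathcal B$, where $t>0$. Then there is a non-random $T\succ0$ such that, with $M=5^{8k}$, on a non-negligible part of $\mathcal B$,*
$$M^{-1}T\preceq t+\hat R\preceq MT. \tag{4}$$

*Proof.* (a) Talagrand's inequality [20], applied to eigenvalues in a similar way in [2], states that $\mathbb P(\mathcal G)\,\mathbb P(d(\omega,\mathcal G)\ge s)\le e^{-s^2/4}$, where
$$d(\omega,\mathcal G)=\sup_{f\ge0,\,|f|\le1}\ \inf_{\omega'\in\mathcal G}\sum_{i:\,\omega_i\ne\omega_i'}f_i.$$
Take $s=\delta^{-1/4}$. On $\mathcal B$ the vector $(h_i+1/n)_i$ has squared norm at most $2(k+1)\delta$, and the claim follows.

(b) Assign the indices to blocks independently and uniformly. For a fixed sample in $\mathcal B$, $h(J_l)$ has mean $k/L$ and variance at most $k\delta$. Also $|J_l|/n$ has mean $1/L$ and variance at most $1/n$. Chebyshev's inequality and Fubini's theorem give a suitable partition.

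(c) Use (b) with $L=8k$, and shrink $\mathcal B$ so that every block has leverage at most $1/4$ on it. By (3), two samples in $\mathcal B$ that differ in one block have matrices $t+\hat R$ within a factor $5$ of each other.

Draw two independent samples $\omega,\omega'$ and form the $2^L$ hybrids that take each block from one or the other. Applying Cauchy–Schwarz once per block (the box inequality, see [13]) shows that all hybrids lie in $\mathcal B$ with probability at least $\mathbb P(\mathcal B)^{2^L}$. Fix $\omega'$ for which the conditional probability is at least this large, and take $T=t+\hat R(\omega')$. □

The next lemma shows that a bounded spectrum already implies a Lindeberg condition, once a few observations are discarded.

**Lemma 2.** *Let $T\succ0$ be non-random, and suppose that $\hat R\preceq M_0T$ on a non-negligible event, with $M_0$ fixed. For any $N\to\infty$ there are, eventually, Borel sets $H$ with $nP(H)\le N$ such that the vectors*
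$$x_i=n^{-1/2}T^{-1/2}y_i\,\mathbf 1\{y_i\notin H\}$$
*satisfy, for a constant $M$ and some $\kappa$ with $1/n\le\kappa\to0$,*
$$|x_1|^2\le M,\qquad\|n\mathbb Ex_1x_1^\top\|\le M,\qquad\sup_{|v|=1}n\mathbb E(v^\top x_1)^4\le\kappa. \tag{5}$$

*Proof.* After a linear change of variables, $T=1$, $M_0=1$ and $\mathbb P(\|\hat R\|\le1)\ge\rho>0$. Let $\nu$ be $n$ times the law of $y_1/\sqrt n$. We describe $H$ in this rescaled variable.

Put $H_0=\{|x|>1\}$. It contains no sample point when $\|\hat R\|\le1$, so $\nu(H_0)\le\log(1/\rho)$. For a unit vector $v$,
$$\rho/e\le\mathbb Ee^{-v^\top\hat Rv}\le\exp\Big(-\int(1-e^{-(v^\top x)^2})\,d\nu\Big).$$
Hence $\int_{H_0^c}(v^\top x)^2d\nu\le M:=2+2\log(1/\rho)$.

Fix $\alpha\in(0,1)$. As long as possible, choose unit vectors $v_1,v_2,\dots$ such that
$$H_j=\{|v_j^\top x|>\alpha\}\setminus(H_0\cup\dots\cup H_{j-1})$$
has $\nu(H_j)>\alpha$. Each of these sets has $\nu(H_j)\le M/\alpha^2$. If one of them contains $r=\lceil\alpha^{-2}\rceil$ sample points, then $\|\hat R\|>1$. For $n\ge r$, a given $H_j$ contains that many with probability at least
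$$\pi_\alpha=\inf_{n\ge r}\mathbb P(\mathrm{Bin}(n,\alpha/n)\ge r)>0.$$
Multinomial counts $N_j$ satisfy $\mathbb P(N_j<r\text{ for all }j)\le\prod_j\mathbb P(N_j<r)$ [15]. So the procedure stops after at most $\log(1/\rho)/\pi_\alpha$ steps.

Let $H$ be the union of all the sets, including $H_0$. Then $\nu(H)$ is bounded in terms of $\alpha$ and $\rho$, and $\int_{H^c}(v^\top x)^4d\nu\le M\alpha^2+\alpha$ for every unit $v$. Now let $\alpha\to0$ slowly enough. □

Condition (5) suffices for a self-consistent resolvent equation. The argument is the classical leave-one-out computation, with weights that depend on the observation, as they do for Gaussian mixtures in [7].

Fix $\eta>0$, a non-random real symmetric matrix $A$ and an index set $I$. Define
$$G=\Big(\mathrm i\eta+A-\sum_{i\in I}x_ix_i^\top\Big)^{-1},\qquad\beta_i=1+x_i^\top Gx_i,$$
$$\bar\beta_i=\mathbb E[\beta_i\mid x_i],\qquad\Phi=\sum_{i\in I}\mathbb E[\bar\beta_ix_ix_i^\top].$$
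Let $G_i$ be $G$ with the $i$-th term omitted.

**Lemma 3.** *Assume (5). With $C$ depending only on $M$ and $\eta$:*

*(a) $\operatorname{Var}(u^\top Gv)\le C\kappa$ for non-random unit vectors $u,v\in\mathbb C^p$, and $\operatorname{Var}(\beta_i\mid x_i)\le C\kappa$.*

*(b) $\|\mathbb EG-\mathbb EG_i\|\le C/n$.*

*(c) $\|(\mathrm i\eta+A-\Phi)\,\mathbb EG-1\|\le C\sqrt\kappa$.*

*(d) For every event $\mathcal B$ of probability at least $\kappa^{1/4}$,*
$$\|\mathbb EG-\mathbb E[G\mid\mathcal B]\|\le C\kappa^{1/4},\qquad\|\Phi\|\le\Big\|\mathbb E\Big[\sum_{i\in I}|\beta_i|x_ix_i^\top\Bigm|\mathcal B\Big]\Big\|+C\kappa^{1/4}.$$

*Proof.* We have $\|G\|,\|G_i\|\le1/\eta$ and $|\beta_i|\le1+M/\eta$. The Sherman–Morrison formula gives
$$G-G_i=\beta_iG_ix_ix_i^\top G_i,\qquad x_i^\top G=\beta_ix_i^\top G_i,\qquad\beta_i(1-x_i^\top G_ix_i)=1. \tag{6}$$
Since $G_i$ is independent of $x_i$, Cauchy–Schwarz and (5) give
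$$\mathbb E|u^\top(G-G_i)v|\le C/n,\qquad\mathbb E|u^\top(G-G_i)v|^2\le C\kappa/n.$$
The first bound proves (b). The second proves the first half of (a), by the Efron–Stein inequality $\operatorname{Var}F\le\sum_i\mathbb E|F-F_i|^2$, valid when $F_i$ does not depend on the $i$-th variable [9]. For the second half, condition on $x_i$ and absorb $-x_ix_i^\top$ into $A$.

For (c), take expectations in $(\mathrm i\eta+A)G-1=\sum_i\beta_ix_ix_i^\top G_i$. Replacing $\beta_i$ by $\bar\beta_i$ changes the bilinear form at $(u,v)$ by at most
$$\Big(\sum_i\mathbb E|\beta_i-\bar\beta_i|^2|u^\top x_i|^2\Big)^{1/2}\Big(\sum_i\mathbb E|x_i^\top G_iv|^2\Big)^{1/2}\le C\sqrt\kappa.$$
By independence and (b), what remains is $\Phi\,\mathbb EG+O(1/n)$.

For (d), use $|\mathbb E[Y\mid\mathcal B]-y|\le\mathbb E|Y-y|/\mathbb P(\mathcal B)$. With (a), this gives the first bound. For the second, take a real unit vector $v$ and put
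$$Y=\sum_i|\beta_i|(v^\top x_i)^2,\qquad\bar Y=\sum_i|\bar\beta_i|(v^\top x_i)^2.$$
Then $\mathbb E|Y-\bar Y|\le C\sqrt\kappa$ by (a), $\operatorname{Var}\bar Y\le C\kappa$ by independence, and $\|\Phi\|\le\sup_v\mathbb E\bar Y$. □

### C. Averaging preserves the negative eigenvalues

We count eigenvalues along a path on which a gap stays open, an idea familiar from exact separation [4]. Our path is the sequence of conditional expectations of the resolvent. From now on $S=\sum_{i\le n}x_ix_i^\top$ and $I_H=\{i:y_i\in H\}$. Real and imaginary parts of matrices are taken entrywise.

**Lemma 4.** *Fix $t>0$, $\gamma\in(0,1/2)$ and $M\ge1$. Let $\mathcal B$ be a flat, non-negligible event on which (4) holds and*
$$\hat\lambda_k\ge(1+2\gamma)t,\qquad\hat\lambda_{k+1}\le(1-\gamma)t.$$
*Let the $x_i$ be as in Lemma 2, satisfying (5), with $\delta\,nP(H)\to0$.*

*(a) There is $\theta>0$ such that, for each small enough fixed $\eta>0$, the matrix $\operatorname{Re}\mathbb E(\mathrm i\eta+tT^{-1}-S)^{-1}$ eventually has at least $k$ eigenvalues in $(-\infty,-\theta]$.*

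*(b) There is a non-random $k$-dimensional subspace $V$ such that $\|\Pi\hat R^{(I_H)}\Pi\|\le t$ on most of $\mathcal B$.*

*Proof.* Put $\Gamma=tT^{-1}$, $g=\gamma/(15M)$ and $\theta^{-1}=2(2+3M+M^2/g)$. Fix $\eta\le\theta g^2/8$. With $C$ from Lemma 3, fix $L$ such that $3k/L\le\gamma/3$ and $2C/L\le\theta/4$. Take the partition of Lemma 1(b). Let $S^{(l)}$ be $S$ without block $J_l$, and put
$$G=(\mathrm i\eta+\Gamma-S)^{-1},\qquad G^{(l)}=(\mathrm i\eta+\Gamma-S^{(l)})^{-1}.$$

*Step 1: bounds on $\mathcal B$.* Since $h(I_H)\le\delta|I_H|\to0$ in probability on $\mathcal B$, we may remove a part of vanishing probability and assume $h(I_H\cup J_l)\le3k/L$ for all $l$.

Let $I$ be $I_H$ or $I_H\cup J_l$. By (2), $\hat R^{(I)}$ has $k$ eigenvalues at least $(1+\gamma)t$, and its other eigenvalues are at most $(1-\gamma)t$. With (3) and (4), this gives
$$\pm(t-\hat R^{(I)})^{-1}\preceq\frac3\gamma\,(t+\hat R^{(I)})^{-1}\preceq g^{-1}T^{-1}.$$
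So on $\mathcal B$, each of $\Gamma-S$ and $\Gamma-S^{(l)}$ has exactly $k$ negative eigenvalues and none in $(-g,g)$. Their inverses are therefore within $\eta/g^2\le\theta/8$ of $G$ and $G^{(l)}$. Moreover $\|\Gamma\|,\|S\|\le M$ and $|\beta_i|\le1+M/g$.

Along the segment from $\Gamma-S^{(l)}$ to $\Gamma-S$ the eigenvalues decrease, and none crosses zero. The derivative of the inverse along this segment is positive semidefinite. Thus
$$\operatorname{Re}G^{(l)}\preceq\operatorname{Re}G+\theta/4\qquad\text{on }\mathcal B. \tag{7}$$

*Step 2: the conditional means have a gap at zero.* Let $\mathcal F_l$ be generated by the observations in the first $l$ blocks, for $0\le l\le L$. Put
$$Z_l=\mathbb E[G\mid\mathcal F_l],\qquad\mathcal B_l=\{\mathbb P(\mathcal B\mid\mathcal F_l)\ge\kappa^{1/4}\}.$$
On $\mathcal B_l$, apply Lemma 3 conditionally on $\mathcal F_l$, with $A=\Gamma-\sum_{i\in J_1\cup\dots\cup J_l}x_ix_i^\top$. Step 1 and part (d) give
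$$\|A\|\le2M,\qquad\|\Phi\|\le M(1+M/g)+o(1),\qquad\|\operatorname{Im}Z_l\|\le\theta/8+o(1),$$
where the error terms are non-random. Hence $\|\mathrm i\eta+A-\Phi\|\le1/(2\theta)$ eventually, and part (c) gives $|Z_lv|\ge2\theta-o(1)$ for all unit $v$. So, eventually,
$$\operatorname{Re}Z_l\text{ has no eigenvalue in }(-\theta,\theta)\qquad\text{on }\mathcal B_l. \tag{8}$$

*Step 3: the path is almost monotone.* Since $G^{(l)}$ does not involve block $l$,
$$Z_l':=\mathbb E[G^{(l)}\mid\mathcal F_l]=\mathbb E[G^{(l)}\mid\mathcal F_{l-1}].$$
Applying Lemma 3(b) once for each index in $J_l$ gives $\|Z_{l-1}-Z_l'\|\le2C/L\le\theta/4$. On $\mathcal B_l$, inequality (7) and Lemma 3(d), used for both $G$ and $G^{(l)}$, give $\operatorname{Re}Z_l'\preceq\operatorname{Re}Z_l+\theta/4+o(1)$. So, eventually,
$$\operatorname{Re}Z_{l-1}\preceq\operatorname{Re}Z_l+\theta\qquad\text{on }\mathcal B_l. \tag{9}$$

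*Step 4: backward induction.* As $\mathbb P(\mathcal B\setminus\mathcal B_l)\le\kappa^{1/4}$, eventually some sample lies in $\mathcal B$ and in every $\mathcal B_l$. For this sample, $\operatorname{Re}Z_L=\operatorname{Re}G$ has $k$ negative eigenvalues, and they are at most $-\theta$ by (8).

Suppose that $\operatorname{Re}Z_l$ has $k$ eigenvalues at most $-\theta$. By (9), $\operatorname{Re}Z_{l-1}$ has $k$ nonpositive eigenvalues. By (8), these are again at most $-\theta$. We arrive at $Z_0=\mathbb EG$, which proves (a).

*Step 5: the subspace.* Let the columns of $U$ be $k$ orthonormal eigenvectors given by (a). By Lemma 3(a), $U^\top(G-\mathbb EG)U\to0$ in probability. By Step 1, $U^\top(\Gamma-S)^{-1}U\prec0$ on most of $\mathcal B$.

Let $V$ be the range of $T^{1/2}U$ and put $Q=t-\hat R^{(I_H)}$. We have shown that $Q^{-1}$ is negative definite on $V$. Equivalently, $Q$ is negative definite on $Q^{-1}V$. Every $v\in V^\perp$ is $Q$-orthogonal to $Q^{-1}V$. Since $Q$ has only $k$ negative eigenvalues, this forces $v^\top Qv\ge0$, which is (b). □

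### D. Consistency

**Theorem 1.** *For every $k\ge1$ and $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. For all $n$, all $p>k$ and every law $P$ on $\mathbb R^p$, there is a non-random $k$-dimensional subspace $V$ for which the following implication holds with probability at least $1-\varepsilon$. If*
$$\hat\lambda_k>(1+\varepsilon)\hat\lambda_{k+1}>0\qquad\text{and}\qquad\max_ih_i\le\delta, \tag{10}$$
*then*
$$\|\Pi\hat R_k\Pi\|\le(1+\varepsilon)\hat\lambda_{k+1}, \tag{11}$$
*and there is an index set $I$ with $h(I)+|I|/n\le\varepsilon$ such that*
$$\|\Pi\hat R^{(I)}\Pi\|\le(1+\varepsilon)\hat\lambda_{k+1}. \tag{12}$$

Inequality (11) gives
$$\sin^2\angle(\hat u_j,V)\le(1+\varepsilon)\frac{\hat\lambda_{k+1}}{\hat\lambda_j},\qquad j\le k. \tag{13}$$
The bound for $j=k$ also holds for the largest principal angle between $V$ and the retained subspace.

Inequality (12) produces a decomposition into signal and noise. Write $y_i=s_i+e_i$ with $s_i\in V$ and $e_i\in V^\perp$. Apart from the observations in $I$, the spectrum of the $e_i$ ends at the foot of the gap. By (2), no subspace of smaller dimension brings the left side of (12) below $(1-\varepsilon)\hat\lambda_k$.

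*Proof.* Suppose the theorem fails for $(k,\varepsilon)$. Then there is a sequence of problems with $\delta\to0$ in which every $V$ fails with probability greater than $\varepsilon$. In particular the event $\mathcal E$ in (10) has probability greater than $\varepsilon$, and $n\to\infty$. Rescale the data so that
$$\mathbb P(\mathcal E,\ \hat\lambda_{k+1}<1)\le\varepsilon/2\le\mathbb P(\mathcal E,\ \hat\lambda_{k+1}\le1).$$
The event $\mathcal E^+=\mathcal E\cap\{\hat\lambda_{k+1}\ge1\}$ is non-negligible, and $\hat\lambda_k>1+\varepsilon$ on it.

We claim that $\mathbb P(\hat\lambda_k\le1+\varepsilon/2)\to0$. Otherwise this event is non-negligible along a subsequence. Lemma 1(a), applied on $\mathcal E^+$, and (2) then show that it contains samples with $\hat\lambda_k\ge(1-o(1))(1+\varepsilon)$, which is absurd.

Hence $\mathcal E\cap\{\hat\lambda_{k+1}\le1,\ \hat\lambda_k>1+\varepsilon/2\}$ is non-negligible. It satisfies the eigenvalue conditions of Lemma 4 with $t=1+\varepsilon/4$ and $\gamma=\varepsilon/10$. Apply Lemma 1(c), then Lemma 2 with $N=\delta^{-1/2}$, then Lemma 4(b) with the larger of the two constants $M$. We obtain $V$ and $H$ for which
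$$\mathcal G=\{\|\Pi\hat R^{(I_H)}\Pi\|\le t\}$$
is non-negligible.

By Lemma 1(a), on most of $\mathcal E^+$ the sample agrees with a member of $\mathcal G$ outside a small index set. Let $I$ be the union of that set with $I_H$. Since $\delta\,\mathbb E|I_H|\to0$, on most of $\mathcal E^+$ we have
$$h(I)+|I|/n=o(1),\qquad\|\Pi\hat R^{(I)}\Pi\|\le t\le(1+\varepsilon/4)\hat\lambda_{k+1}.$$
This gives (12).

Now put $s=\|\Pi XW\|=\|\Pi\hat R_k\Pi\|^{1/2}$, so that $\|\Pi X\|\le s+\hat\lambda_{k+1}^{1/2}$. Splitting the rows of $W$ into those outside and inside $I$ yields
$$s\le\sqrt t+\sqrt{h(I)}\,\big(s+\hat\lambda_{k+1}^{1/2}\big).$$
Thus $s^2\le(1+\varepsilon/4+o(1))\hat\lambda_{k+1}$, which gives (11). So $V$ fails with probability at most $\varepsilon/2+o(1)$, a contradiction. □

*The bound (13) is sharp.* Let $y=\sqrt\alpha\,\xi\,\mathbf e_1+\sqrt n\,\mathbf e_J$, where the $\mathbf e_j$ are the coordinate vectors, $\xi$ is a random sign, $J$ is independent and uniform on $\{2,\dots,p\}$, and $p/n^2\to\infty$. With probability tending to one the $J_i$ are distinct. Then $\hat\lambda_1=1+\alpha$, $\hat\lambda_2=1$, $h_i=1/n$, and
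$$\hat u_1=(1+\alpha)^{-1/2}\Big(\sqrt\alpha\,\mathbf e_1+n^{-1/2}\sum_i\xi_i\mathbf e_{J_i}\Big).$$
The second term is asymptotically orthogonal to every non-random direction. So every non-random line has $\sin^2\angle(\hat u_1,V)\ge\hat\lambda_2/\hat\lambda_1-o_{\mathbb P}(1)$.

*The leverage condition cannot be dropped.* Let $y$ be rotationally invariant, with norm $2\sqrt n$ or $\sqrt n$ with probability $1/n$ each, and norm zero otherwise. As $n,p\to\infty$, with probability tending to $e^{-2}$ there is exactly one observation of each nonzero norm. Then $\hat\lambda_1/\hat\lambda_2\to4$, yet $\hat u_1$ is uniformly distributed on the sphere.

### E. Unknown mean

**Corollary 1.** *The implication from (10) to (11) in Theorem 1 also holds, for a smaller $\delta$, when eigenvalues, eigenvectors and leverages are computed from the centred data $y_i-\bar y$.*

*Proof.* Let $\delta'$ be the constant for $(k+1,\varepsilon/2)$, and put $\delta=\delta'/3$. Fix $n$ and $P$. Apply Theorem 1 to the vectors $(y_i,s)\in\mathbb R^{p+1}$ to get subspaces $V_s$. Let $s\to\infty$ along a sequence on which $V_s\to V_\infty$.

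The lifted Gram matrix is $X^\top X+s^2\mathbf 1\mathbf 1^\top/n$. Its top eigenvalue diverges, the corresponding eigenvector tends to $\mathbf 1/\sqrt n$, and the first principal direction tends to $\mathbf e_{p+1}$. Its other eigenvalues, and its spectral projections across gaps, converge to those of the centred Gram matrix on $\mathbf 1^\perp$. If the centred data satisfy (10), the lifted leverages thus tend to $h_i+1/n\le2\delta$, and the lifted hypothesis holds for all large $s$.

By Fatou's lemma, with probability at least $1-\varepsilon/2$ the lifted implication is valid for infinitely many $s$. Consider such a sample that also satisfies the centred condition (10). If there is none, any $V$ will do. The lifted form of (13) with $j=1$ forces $V_\infty=V\oplus\mathbb R\mathbf e_{p+1}$ for a $k$-dimensional $V\subset\mathbb R^p$. Passing to the limit in the lifted form of (11), restricted to components $2,\dots,k+1$, gives the centred form. □

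## III. Application to the eigenrange method

Theorem 1 says nothing about $R=\mathbb Eyy^\top$, and no distribution-free statement can. As in [3], changing $P$ on a set of probability $n^{-2}$ can add arbitrarily large spikes to $R$ without being noticed in the sample. We therefore add one tail condition. Write $\lambda_j=\lambda_j(R)$, assume $0<\lambda_1<\infty$, and assume that
$$\{(v^\top y)^2/\lambda_1:\ |v|=1,\ n\ge1\}\quad\text{is uniformly integrable.} \tag{14}$$
Bounded kurtosis of the marginals is enough. In this section $\hat R$ is not centred, so $R$ is the covariance matrix when the mean is zero.

Let $p/n\to c\in(0,\infty)\setminus\{1\}$, and put $m=\min(n,p)$, $a=(1-\sqrt c)^2$ and $b=(1+\sqrt c)^2$. The eigenrange estimator of [14], with the variance estimator of that paper plugged in, is
$$\hat\sigma^2=\hat\lambda_m/a,\qquad\hat r=\min\{l\ge0:\hat\lambda_{l+1}-\hat\lambda_m<\hat\sigma^2(b-a+d_n)\}.$$
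The Baik–Silverstein map $\phi(w)=w+cw/(w-1)$ is an increasing bijection from $(1+\sqrt c,\infty)$ to $(b,\infty)$.

**Theorem 2.** *Assume (14) and $p/n\to c\in(0,\infty)\setminus\{1\}$. Fix $k\ge0$ and $\varepsilon>0$, and let $d_n,\delta_n\to0$ be positive. Let $\mathcal A_n$ be the event that $\hat r=k$ and, if $k\ge1$,*
$$(b+\varepsilon)\hat\sigma^2\le\hat\lambda_k\le\hat\lambda_1\le\hat\sigma^2/\varepsilon,\qquad\max_ih_i\le\delta_n.$$
*Then, for every $\xi>0$, the probability that $\mathcal A_n$ occurs and one of the following fails tends to zero:*

1. *$|\lambda_j/\hat\sigma^2-\phi^{-1}(\hat\lambda_j/\hat\sigma^2)|\le\xi$ for all $j\le k$;*
2. *$\lambda_{k+1}/\hat\sigma^2\le1+\sqrt c+\xi$;*
3. *$p^{-1}\sum_{j\le p}(\lambda_j/\hat\sigma^2-1)^2\le\xi$.*

For small $\xi$, these conclusions say that exactly $\hat r$ population eigenvalues exceed $(1+\sqrt c+\xi)\hat\sigma^2$. In the Gaussian model with $k$ fixed supercritical spikes, $\mathbb P(\mathcal A_n)\to1$ if $\varepsilon$ is small and $d_n,\delta_n$ decrease slowly. Theorem 2 shows that the event itself is the justification, whether or not that model is true.

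*Proof.* *Step 1: reduction.* Suppose that along a subsequence a conclusion fails on a non-negligible part $\mathcal A'$ of $\mathcal A_n$. Normalise $\lambda_1=1$. By (14) and the weak law of large numbers, $\hat\lambda_1\ge1-o_{\mathbb P}(1)$. Also $\mathbb E\hat\lambda_m\le p/m$. So the law of $(\hat\sigma^2,\hat\lambda_1,\dots,\hat\lambda_k)$ given $\mathcal A'$ is tight in $(0,\infty)^{k+1}$.

Pass to a weak limit and choose a point of its support. After rescaling by a constant, this point is $(1,\ell_1,\dots,\ell_k)$. Each of its neighbourhoods defines a non-negligible part of $\mathcal A'$, which we call a *local event*. We may assume that $\lambda_j\to\lambda_j^*$ for $j\le k+1$. To reach a contradiction it suffices to prove
$$\lambda_j^*=\phi^{-1}(\ell_j)\ \ (j\le k),\qquad\lambda_{k+1}^*\le1+\sqrt c,\qquad n^{-1}\operatorname{tr}(R-1)^2\to0. \tag{15}$$

Apply Lemma 2 with $T=1$ and $N=\min(\delta_n^{-1/2},\sqrt n)$, and put $\Sigma=\mathbb ES$. Since $P(H)\to0$, (14) gives $\|\Sigma-R\|\to0$.

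By interlacing and the Efron–Stein inequality, the number of eigenvalues of $S$ above a given level has variance at most $n$. It differs from the corresponding number for $\hat R$ by $o_{\mathbb P}(n)$. The local events therefore show that, along a subsequence, $n^{-1}\mathbb E\sum_{j\le m}\delta_{\lambda_j(S)}$ converges weakly to a measure $\mu$ on $[a,b]$ of mass $\min(c,1)$.

Use the notation of Lemma 3 with $G=(z-S)^{-1}$. For $z\notin[0,\infty)$,
$$\mathbb E\beta_1-1=n^{-1}\mathbb E\operatorname{tr}SG\ \longrightarrow\ \tau(z):=\int\frac{\lambda}{z-\lambda}\,d\mu(\lambda). \tag{16}$$

*Step 2: $|\tau|\le\sqrt c$.* We take imaginary parts in the resolvent equation, a standard device for Dyson equations [1]. Let $\eta=\operatorname{Im}z>0$. Then $\operatorname{Im}\bar\beta_1\le0$, so
$$D:=\operatorname{Im}(z-\Phi)=\eta+n\,\mathbb E\big[|\operatorname{Im}\bar\beta_1|\,x_1x_1^\top\big]\succeq\eta.$$
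Lemma 3(c) thus gives $\mathbb EG=(z-\Phi)^{-1}+o(1)$ in norm. Put $u=(z-\Phi)^{-1}x_1$ and $q=x_1^\top u$. Then $|\operatorname{Im}q|=u^*Du$, and Cauchy–Schwarz gives
$$|q|^2\le(x_1^\top D^{-1}x_1)\,|\operatorname{Im}q|.$$
By (6) and Lemma 3, $\bar\beta_1(1-q)=1+o(1)$ uniformly in $x_1$. Hence $\bar\beta_1-1=\bar\beta_1q+o(1)$ and $|\bar\beta_1|^2|\operatorname{Im}q|=|\operatorname{Im}\bar\beta_1|+o(1)$. Therefore
$$\mathbb E|\bar\beta_1-1|^2\le n^{-1}\operatorname{tr}\big(D^{-1}(D-\eta)\big)+o(1)\le c+o(1).$$
With (16), symmetry and continuity, we obtain $|\tau|\le\sqrt c$ outside $[a,b]$.

*Step 3: the range determines the bulk.* The map $\zeta\mapsto z=1+c+\sqrt c\,(\zeta+1/\zeta)$ sends the unit disc conformally onto the complement of $[a,b]$ in the Riemann sphere. It sends $0$ to $\infty$, and it sends $\zeta_0=-\min(\sqrt c,1/\sqrt c)$ to $0$.

Since $\tau(\infty)=0$ and $\tau(0)=-\min(c,1)$, the function $\zeta\mapsto\tau(z)/\sqrt c$ is a self-map of the disc that fixes both $0$ and $\zeta_0$. By the Schwarz lemma it is the identity. That is,
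$$z=(1+\tau)(1+c/\tau), \tag{17}$$
which is the Marchenko–Pastur equation. Other extremal properties of the Gaussian case and of the ratio $b/a$ appear in [16] and [19].

*Step 4: the population is white in the bulk.* By (17), the first two moments of $\mu$ are $c$ and $c+c^2$. The empirical moments converge to these, because expanding the trace and using (5) gives $\mathbb E\operatorname{tr}S^3=O(n)$. Thus
$$\mathbb E|x_1|^2=n^{-1}\operatorname{tr}\Sigma\to c,\qquad\mathbb E|x_1|^4+\frac{n-1}{n^2}\operatorname{tr}\Sigma^2\to c^2+c.$$
As $\mathbb E|x_1|^4\ge(\mathbb E|x_1|^2)^2$, we get $n^{-1}\operatorname{tr}(\Sigma-1)^2\to0$. This proves the last part of (15).

*Step 5: the weights are constant.* We use the equality case of Jensen's inequality, as Yaskov does in [21]. For real $z<0$, the variable $s=-x_1^\top G_1x_1$ is nonnegative and bounded, and $\beta_1=1/(1+s)$. Step 4, interlacing and (17) give
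$$\mathbb Es=-n^{-1}\mathbb E\operatorname{tr}G+o(1)\to-\frac{c+\tau}{z}=-\frac{\tau}{1+\tau}.$$
So $1/(1+\mathbb Es)$ and $\mathbb E[1/(1+s)]$ have the same limit $1+\tau$. Strong convexity gives $\operatorname{Var}s\to0$, and hence $\beta_1\to1+\tau$ in probability.

The functions $z\mapsto\beta_1$ are analytic and locally uniformly bounded off $[0,\infty)$. Vitali's theorem, applied along almost surely convergent subsequences, extends the convergence to nonreal $z$.

Now $\Phi=\mathbb E[\bar\beta_1\mathbf 1\{y_1\notin H\}\,y_1y_1^\top]$, and the scalar factor is bounded and tends to $1+\tau$ in probability. By (14), $\|\Phi-(1+\tau)R\|\to0$. Thus, for $\operatorname{Im}z>0$,
$$\big\|\mathbb EG-\big(z-(1+\tau(z))R\big)^{-1}\big\|\to0. \tag{18}$$

*Step 6: counting.* Fix $t>b$ distinct from the $\ell_i$, and let $j=\#\{i:\ell_i>t\}$. For $z=t+\mathrm i\eta$, the real part of $(z-(1+\tau(z))\lambda)^{-1}$ is negative exactly when
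$$\lambda>w_\eta:=\frac{t}{1+\operatorname{Re}\tau(z)}.$$
By (17), $w_\eta\to\phi^{-1}(t)$ as $\eta\to0$.

If $j\ge1$, apply Lemma 4(a) to a small local event, with $T=1$ and with $j$ in place of $k$. This is allowed because the leverages on $j$ components are at most those on $k$ components. By (18), $\lambda_j^*\ge w_\eta$ for all small $\eta$.

Suppose next that $\lambda_{j+1}^*>w_\eta$. By (18) and Lemma 3(a), with probability tending to one $\operatorname{Re}G$ is negative definite on the span of the first $j+1$ eigenvectors of $R$. Then $\hat\lambda_{j+1}\ge\lambda_{j+1}(S)>t$, which is false on a small local event.

Letting $\eta\to0$, we conclude that $\lambda_{j+1}^*\le\phi^{-1}(t)$, and that $\phi^{-1}(t)\le\lambda_j^*$ if $j\ge1$. Now let $t$ approach each $\ell_i$ from both sides, and let $t\downarrow b$. This proves the rest of (15). □

## IV. Conclusion

For i.i.d. data, a gap after a fixed number of sample eigenvalues, together with small leverages, implies a non-random signal subspace of that dimension. The ratio of the eigenvalues across the gap gives a sharp bound on the angle. Under the hypotheses of Theorem 2, the eigenrange test also identifies the noise level and the supercritical population eigenvalues, which are the quantities that the spiked model was introduced to describe.

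The results have limits. We give no explicit value of $\delta(k,\varepsilon)$, and $k$ does not grow with $n$. The subspace $V$ depends on $n$ and need not be unique. Neither theorem excludes further signals hidden in the bulk. Theorem 2 also needs a known mean and outliers of the same order as the noise. Explicit rates, growing $k$, and the normalised Laplacians used in spectral clustering remain open.
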